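# A short geometric convergence proof for an inertial method in convex simple bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shehu, Vuong and Zemkoho proved that their inertial method iBiG-SAM converges to the minimizer of a smooth, strongly convex function over the solution set of a convex composite problem. We give a short proof of their theorem under the same assumptions. It rests on one observation: when the averaging parameter is small, a step of the method maps a prescribed closed ball around the solution into its interior. The iterates must then enter this ball and stay there. The proof needs no a priori bound on the iterates, no subsequences and no auxiliary lemma on real sequences. Strong convexity serves only to provide a unique solution.

## 1. Introduction

This note concerns the *simple bilevel optimization problem*

$$\min\ h(x)\quad\text{s.t.}\quad x\in X^*\subseteq\mathbb R^d,\tag{1.1}$$

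in which $h$ is smooth and strongly convex, and $X^*$ is the solution set of the inner problem

$$\min\ f(x)+g(x).\tag{1.2}$$

Both $f$ and $g$ are convex, and only $f$ has to be smooth.

Early algorithms for such problems are due to Cabot [4] and Solodov [19]. Sabach and Shtern [15] later proposed to average a gradient step for the outer problem with a prox-grad step for the inner one. With

$$S:=I-\gamma\nabla h,\qquad T:=\operatorname{prox}_{\lambda g}\circ\,(I-\lambda\nabla f),\tag{1.3}$$

their method, *BiG-SAM*, reads

$$x_{n+1}=\alpha_nSx_n+(1-\alpha_n)Tx_n.\tag{1.4}$$

Shehu, Vuong and Zemkoho [17] added an inertial step and called the result *iBiG-SAM*. Their main theorem [17, Theorem 3.8] gives convergence for every $\lambda\in(0,2/L_f)$. Of the weights it requires only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Our purpose is to reprove that theorem by a simpler argument. Let $z$ be the solution of (1.1). We show that for every $\rho>0$ there is a $c>0$ such that

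$$\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\rho\}-c\,\alpha_n\quad\text{for all large }n,\tag{1.5}$$

from which convergence is immediate.

Subsection 2.1 compares the argument with earlier ones, and Subsection 2.2 lists the textbook facts that we use. The algorithm, the theorem and its proof are in Section 3. Section 4 works out an example, and Section 5 contains closing comments.

## 2. General context and mathematical tools

### 2.1. Viscosity approximation

Scheme (1.4) is an instance of the viscosity method of Moudafi [12] and Xu [23]. For constant $S$ it is Halpern's iteration [8]. We know of two standard routes to convergence when $T$ is averaged and only $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are assumed.

The first goes back to Chidume and Chidume [5] and Suzuki [20]. It obtains $x_n-Tx_n\to0$ from a lemma of Suzuki on averaged sequences. May and BinAli [11] follow this route and also absorb errors of order $o(\alpha_n)$, which is how we shall treat the inertial term.

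The second is Maingé's [10] and is the one taken in [17]. It distinguishes whether or not $\|x_n-z\|$ is eventually monotone, and in the latter case repeats the analysis along specially chosen indices. The shortest proofs known to us move this case distinction into a lemma on real sequences, such as those of Saejung and Yotkaew [16] and He and Yang [9]. The closest example is the proof of Tan, Zhou and Li [21, Theorem 2.1] for an inertial Halpern scheme. A recent non-inertial proof based on a related lemma is given by Barros et al. [1, Lemma 3.1 and Theorem 3.3].

Besides its special lemma, each route has to bound the iterates, derive a recursion for $\|x_n-z\|^2$, estimate an inner product at cluster points of the iterates, and finish with a form of Xu's lemma [22]. Here all of this is replaced by Lemma 3.5, which does not mention the iterates, and by the triangle inequality.

Several ingredients are borrowed. The invariance of *large* balls under (1.4) is the usual way of bounding the iterates [23]. The compactness step in Lemma 3.5 is the one that proves Dini's theorem. The passage from (1.5) to convergence is familiar from subgradient methods with divergent step sums [18]. What we have not found in the literature is the proof obtained by showing that *every* ball around $z$, however small, is mapped into its interior once the weight is small enough.

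### 2.2. Basic mathematical tools

An operator is *nonexpansive* if it is $1$-Lipschitz. Let $f$ be convex with $L$-Lipschitz gradient, let $g$ be proper, lower semicontinuous and convex, and let $\lambda>0$. We use the following facts, all of which can be found in [3].

**(F1)** The subdifferential $\partial g$ is monotone, and $p=\operatorname{prox}_{\lambda g}(x)$ if and only if $x-p\in\lambda\partial g(p)$. A point $x$ minimizes $f+g$ if and only if $-\nabla f(x)\in\partial g(x)$.

**(F2)** (Baillon–Haddad inequality.) For all $x,y$,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2.$$

**(F3)** A differentiable, strongly convex function $h$ has exactly one minimizer $z$ on a nonempty closed convex set $C$, and $\langle\nabla h(z),x-z\rangle\ge0$ for all $x\in C$.

## 3. The algorithm and convergence analysis

The hypotheses and the algorithm are those of [17].

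**Assumption 3.1.**

- (a) $f:\mathbb R^d\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient.
- (b) $g:\mathbb R^d\to(-\infty,\infty]$ is convex, proper and lower semicontinuous.
- (c) $h:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex, with $\sigma>0$, and has an $L_h$-Lipschitz gradient.
- (d) $X^*=\arg\min(f+g)\neq\emptyset$.

**Assumption 3.2.**

- (a) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (b) $\epsilon_n>0$ and $\epsilon_n/\alpha_n\to0$.
- (c) $0<\lambda<2/L_f$ and $0<\gamma\le2/(L_h+\sigma)$.

**Algorithm 3.1 (iBiG-SAM [17]).**

*Step 0.* Fix $x_0,x_1\in\mathbb R^d$ and $\alpha\ge3$. Repeat Steps 1 and 2 for $n=1,2,\dots$

*Step 1.* Pick $\theta_n$ with
$$0\le\theta_n\le\min\left\{\frac{n-1}{n+\alpha-1},\ \frac{\epsilon_n}{\|x_n-x_{n-1}\|}\right\},$$
where the second entry is $+\infty$ if $x_n=x_{n-1}$.

*Step 2.* With $S$ and $T$ as in (1.3), set
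$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nSy_n+(1-\alpha_n)Ty_n.$$

**Remark 3.3.** For $t\in[0,1]$ put $U_t:=T+t(S-T)$. All that we need from the algorithm is

$$x_{n+1}=U_{\alpha_n}y_n,\qquad\|y_n-x_n\|\le\epsilon_n.\tag{3.1}$$

Since $U_t$ is affine in $t$, we also have

$$U_s=\Big(1-\frac st\Big)T+\frac st\,U_t\qquad(0<s\le t\le1).\tag{3.2}$$

Both assumptions are in force for the rest of this section. The set $X^*$ is closed and convex, so by (F3) problem (1.1) has a unique solution, which we denote by $z$.

The first lemma is a standard estimate for the prox-grad mapping (see, e.g., [6]). We prove it for completeness.

**Lemma 3.4.** *The fixed point set of $T$ is $X^*$. With $\kappa:=1-\lambda L_f/2>0$, we have*

$$\|Tx-Ty\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad\text{for all }x,y.\tag{3.3}$$

*Moreover, $U_t$ is nonexpansive for every $t\in[0,1]$.*

*Proof.* By (F1), $p=Tx$ is equivalent to $x-p-\lambda\nabla f(x)\in\lambda\partial g(p)$. Taking $p=x$ gives the first claim.

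Put $u=\nabla f(x)-\nabla f(y)$, $v=Tx-Ty$ and $w=x-y-v$. Monotonicity of $\partial g$ gives $\langle w-\lambda u,v\rangle\ge0$. Hence, by (F2),
$$\langle w,v\rangle\ge\lambda\langle u,x-y\rangle-\lambda\langle u,w\rangle\ge\frac{\lambda}{L_f}\|u\|^2-\lambda\|u\|\|w\|\ge-\frac{\lambda L_f}{4}\|w\|^2.$$
Therefore $\|x-y\|^2=\|v+w\|^2\ge\|v\|^2+\kappa\|w\|^2$, which is (3.3).

In particular, $T$ is nonexpansive. So is $S$, by the same computation with $(h,0,\gamma)$ in place of $(f,g,\lambda)$, because $\gamma<2/L_h$. Finally, $U_t$ is a convex combination of $S$ and $T$. ∎

The next lemma carries the idea of the proof. Take a ball around $z$. The mapping $T$ moves every boundary point strictly inside, except for those in $X^*$; in the terminology of [2], it is attracting. At the exceptional points, $-\nabla h$ points strictly inside.

**Lemma 3.5.** *Let $\rho>0$ and $B:=\{y:\|y-z\|\le\rho\}$. Then there are $\tau\in(0,1]$ and $\delta>0$ such that*
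$$\|U_\tau y-z\|\le\rho-\delta\quad\text{for all }y\in B.$$

*Proof.* Since $Tz=z$, inequality (3.3) gives

$$\|Ty-z\|^2+\kappa\|y-Ty\|^2\le\|y-z\|^2\le\rho^2\qquad(y\in B).\tag{3.4}$$

For $t\in(0,1]$, the set $O_t:=\{y\in B:\|U_ty-z\|<\rho\}$ is open in $B$. By (3.2) and $T(B)\subseteq B$, we have $O_t\subseteq O_s$ whenever $0<s\le t$.

These sets cover $B$. Indeed, let $y\in B$. If $\|Ty-z\|<\rho$, then $y\in O_t$ for small $t$, because $U_ty\to Ty$ as $t\to0$. Otherwise (3.4) forces $Ty=y$ and $\|y-z\|=\rho$. Then $y\in X^*\setminus\{z\}$, so convexity of $h$ and uniqueness of $z$ give
$$\langle\nabla h(y),y-z\rangle\ge h(y)-h(z)>0.$$
In this case $U_ty=y-t\gamma\nabla h(y)$, and for small $t>0$ we get
$$\|U_ty-z\|^2=\rho^2-2t\gamma\langle\nabla h(y),y-z\rangle+t^2\gamma^2\|\nabla h(y)\|^2<\rho^2.$$

Since $B$ is compact and the cover is nested, $B=O_\tau$ for some $\tau$. The continuous function $y\mapsto\|U_\tau y-z\|$ attains its maximum on $B$, and this maximum is less than $\rho$. ∎

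We can now prove the theorem of Shehu, Vuong and Zemkoho.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ produced by Algorithm 3.1 converges to the unique solution $z\in X^*$ of (1.1)–(1.2). This point satisfies*

$$\langle\nabla h(z),x-z\rangle\ge0\quad\text{for all }x\in X^*.\tag{3.5}$$

*Proof.* Inequality (3.5) is part of (F3). Fix $\rho>0$ and take $B,\tau,\delta$ from Lemma 3.5.

Let $y\in\mathbb R^d$, and let $y'$ be the point of $B$ nearest to $y$, so that $\|y-y'\|=\max\{\|y-z\|,\rho\}-\rho$. As $U_\tau$ is nonexpansive,
$$\|U_\tau y-z\|\le\|y-y'\|+\|U_\tau y'-z\|\le\max\{\|y-z\|,\rho\}-\delta.$$
We also have $\|Ty-z\|\le\|y-z\|$. With $c:=\delta/(2\tau)$, identity (3.2) therefore yields
$$\|U_sy-z\|\le\max\{\|y-z\|,\rho\}-2cs\qquad(0<s\le\tau).$$

Choose $N$ such that $\alpha_n\le\tau$ and $\epsilon_n\le c\alpha_n$ for all $n\ge N$. Taking $s=\alpha_n$ and $y=y_n$, and using (3.1), we obtain

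$$\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\rho\}-c\,\alpha_n\qquad(n\ge N).\tag{3.6}$$

If $x_n\notin B$ for all $n\ge N$, then $\|x_n-z\|$ drops by at least $c\alpha_n$ at each of these steps. This is impossible because $\sum\alpha_n=\infty$. So $x_m\in B$ for some $m\ge N$, and (3.6) gives $x_n\in B$ for all $n\ge m$ by induction. Since $\rho>0$ was arbitrary, $x_n\to z$. ∎

The two remarks below are supplements and are not needed for the theorem.

**Remark 3.7.** The proof never uses that $S$ is a contraction. It applies word for word if $h$ is only convex with $L_h$-Lipschitz gradient, provided that $0<\gamma<2/L_h$ and that $h$ has exactly one minimizer on $X^*$. For the related hybrid steepest descent method, finite-dimensional results without strong convexity are due to Ogura and Yamada [13, 14].

**Remark 3.8.** It is stated without proof in [17, Section 5] that the theorem extends to real Hilbert spaces. Our proof extends as well, with convergence in norm. Finite dimension was used only in Lemma 3.5, so it suffices to reprove that lemma. For this we use the demiclosedness principle [3, 7]: if $T$ is nonexpansive, $p_k\rightharpoonup p$ weakly and $p_k-Tp_k\to0$ in norm, then $Tp=p$.

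Suppose that the lemma fails for some $\rho>0$. Then for $t_k=1/k$ there are points $p_k\in B$ with $\|U_{t_k}p_k-z\|^2\ge\rho^2-t_k^2$. The mappings $S$ and $T$ are bounded on $B$. Expanding the square and using (3.4), we find
$$0\le\big(\rho^2-\|p_k-z\|^2\big)+\kappa\|p_k-Tp_k\|^2\le2t_k\langle Sp_k-Tp_k,Tp_k-z\rangle+O(t_k^2).$$
The right side tends to $0$, so $\|p_k-z\|\to\rho$ and $p_k-Tp_k\to0$. The inner product on the right is thus $-\gamma\langle\nabla h(p_k),p_k-z\rangle+o(1)$, and division by $t_k$ gives
$$\limsup_k\,\langle\nabla h(p_k),p_k-z\rangle\le0.$$
Along a subsequence, $p_k\rightharpoonup p$, and $p\in X^*$ by demiclosedness. Along this subsequence, strong convexity and (3.5) give
$$\langle\nabla h(p_k),p_k-z\rangle\ge\langle\nabla h(z),p_k-z\rangle+\sigma\|p_k-z\|^2\ \longrightarrow\ \langle\nabla h(z),p-z\rangle+\sigma\rho^2>0,$$
which is a contradiction.

## 4. An illustrative example

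The algorithm is unchanged, so we refer to [17, Section 4] for numerical experiments. We only show what Lemma 3.5 says in a case that can be computed by hand.

**Example 4.1.** On $\mathbb R$, let $f(x)=\frac12x^2$, $g=0$, $h(x)=\frac12(x-1)^2$ and $\gamma=1$. Then $L_f=1$, $z=0$ and $U_ty=t+(1-t)(1-\lambda)y$, so
$$\max_{|y|\le\rho}|U_ty|=t+(1-t)\,|1-\lambda|\,\rho.$$
For $0<\lambda<2$ this is less than $\rho$ when $t$ is small. It can be less than $\rho$ only if $t<\rho$, so $\tau$ must depend on the radius. At the excluded stepsize $\lambda=2$ the maximum is $\rho+t(1-\rho)$, and the conclusion of Lemma 3.5 fails for every $\rho\le1$.

## 5. Concluding remarks

The convergence theorem of [17] follows from the standard prox-grad estimate, one compactness argument on a ball, and the triangle inequality. The inertial step enters only through $\|y_n-x_n\|=o(\alpha_n)$, so any other extrapolation rule with this property is covered too. Like the proof in [17], ours gives no rate. Any explicit choice of $\tau$ and $\delta$ in terms of $\rho$ would provide one through (3.6).
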